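# Recompression of tensor trains in the spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The effect of tensor-train recompression on contractions of a real $d$-dimensional tensor with $d$ unit vectors is studied. Let $\sigma$ be the largest discarded singular value of the unfolding matrices. If all cores are truncated simultaneously, the worst-case error is $(\frac1\pi\ln d+O(1))\sigma$. If the input has compression ranks at most $R$, the error is also $O(R\sigma)$ for every $d$. For $R\ge4$, no method keeping the prescribed ranks improves the worst-case order $\min(R,\ln d)\,\sigma$. The usual sequential recompression can make an error of order $\sqrt d\,\sigma$ already for $R=3$.

## 1. Introduction

A tensor in the TT format is written as

$$A(i_1,\dots,i_d)=G_1^{(i_1)}G_2^{(i_2)}\cdots G_d^{(i_d)}.$$

Its compression ranks are the ranks of the unfoldings $A_k=A(i_1,\dots,i_k;i_{k+1},\dots,i_d)$. Two operations in this format are described by Oseledets in [1]. One is recompression to smaller ranks $r_k$. The other is the multidimensional contraction

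$$W(A)=\sum_{i_1,\dots,i_d}A(i_1,\dots,i_d)\,u_1(i_1)\cdots u_d(i_d),$$

which evaluates entries and product quadrature rules. How much can the first operation change the result of the second?

The quantity to estimate is the spectral norm of the error, where $\|A\|_2$ is the maximum of $|W(A)|$ over unit vectors $u_k$. All tensors below are real, $d\ge2$, and $1\le r_k\le\operatorname{rank}A_k$. Let $\sigma_k$ be the $(r_k+1)$-st singular value of $A_k$, or zero if there is none, and let $\sigma=\max_k\sigma_k$.

For a matrix the error is $\sigma$. For a tensor it depends on how the $d-1$ truncations are organized. If each one is applied before the next SVD is computed, as in [1, 2], the worst-case error has order $\sqrt d\,\sigma$. If all SVDs are computed first, the resulting tensor $B$ always satisfies

$$\|A-B\|_2\le\left(2+\tfrac12\ln d\right)\sigma. \tag{1}$$

The ranks, the mode sizes and the number of discarded singular values do not enter, and no spectral gap is needed. The best coefficient of $\ln d$ for this procedure is $1/\pi$. Sharpness is always meant in the worst case relative to $\sigma$. It is not claimed that $B$ is nearly best for each individual $A$.

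Simultaneous truncation itself is known [3, 4, 5]. The standard estimates for both procedures are in the Frobenius norm and add the squares of all discarded singular values of all unfoldings [2, 4, 5]. Entrywise estimates have been obtained by cross interpolation, with factors polynomial in $d$ that depend on ranks and conditioning [6]. They have also been obtained by random embeddings, with ranks growing rapidly in $d$ [7].

The closest arguments come from balanced truncation of linear systems [8, 9, 10], from which the idea of a telescoping quadratic form is taken. The bounds there add contributions of different discarded singular values or depend on their variation in time. Here a one-parameter family of forms is used, and the estimate is reduced to an inequality of Bernstein type.

## 2. Computing the truncated decomposition

Let the columns of $U_k$ be $r_k$ leading left singular vectors of $A_k$, with ties broken arbitrarily, and let $P_k=U_kU_k^\top$. Treating tensors as long vectors, define

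$$B=(P_1\otimes I)(P_2\otimes I)\cdots(P_{d-1}\otimes I)A. \tag{2}$$

Let $A_0$ and $A_d$ denote $A$ written as a row and as a column, and put $U_0=1$, $U_d=A_d$. Multiplying out (2) gives a TT representation of $B$ with cores $(U_{k-1}\otimes e_i)^\top U_k$. Its compression ranks are therefore at most $r_k$.

These cores are leading blocks of the cores obtained when every nonzero singular value is kept. To compute $B$, it is enough to run the QR and SVD sweeps of [2] without truncation and to cut the cores afterwards. For a TT input with ranks at most $R$ and mode sizes at most $n$, the cost remains $O(dnR^3)$.

## 3. Error of the multidimensional contraction

Fix unit vectors $u_1,\dots,u_d$ and introduce the isometries $J_kx=x\otimes u_k$ and $K_ky=u_k\otimes y$. The contraction of $A$ in mode $k$ can be written in two ways:

$$J_k^\top A_k=A_{k-1}K_k,\qquad 1\le k\le d. \tag{3}$$

Put $P_d=I$, $x_0=1$, $y_d=1$, and

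$$x_k=P_kJ_kx_{k-1},\qquad a_k=(I-P_k)J_kx_{k-1},\qquad y_{k-1}=K_ky_k.$$

Then $\|y_k\|=1$, $a_d=0$, and

$$\|x_d\|^2+\sum_k\|a_k\|^2=1. \tag{4}$$

By (3), $x_{k-1}^\top A_{k-1}y_{k-1}=(x_k+a_k)^\top A_ky_k$. Since $x_0^\top A_0y_0=W(A)$ and $x_d^\top A_dy_d=W(B)$, the error of the contraction is

$$E=W(A)-W(B)=\sum_{k=1}^{d-1}a_k^\top A_ky_k. \tag{5}$$

Write the SVD as $A_k=\sum_js_{kj}\varphi_{kj}\chi_{kj}^\top$ with $s_{kj}>0$, and set $c_{kj}=(a_k^\top\varphi_{kj})(\chi_{kj}^\top y_k)$. These coefficients vanish for $j\le r_k$, so only singular values $s_{kj}\le\sigma_k$ occur in sums weighted by them. We have

$$E=\sum_{k,j}c_{kj}s_{kj},\qquad \sum_j|c_{kj}|\le\|a_k\|,\qquad \sum_{k,j}|c_{kj}|\le\sqrt d. \tag{6}$$

Taking absolute values gives only $\sqrt d\,\sigma$. To detect cancellation, consider

$$\Psi(t)=\sum_{k,j}c_{kj}\,\psi(s_{kj}t),\qquad \psi(z)=\frac z{1+z^2},$$

so that $E=\Psi'(0)$. With $F_k(\lambda)=A_k(\lambda I+A_k^\top A_k)^{-1}$, define

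$$g_0=x_0^\top F_0y_0,\qquad g_{d+1}=-x_d^\top F_dy_d,$$

$$g_k=(x_k+a_k)^\top F_ky_k-x_{k-1}^\top F_{k-1}y_{k-1},\qquad 1\le k\le d.$$

The sum of these functions telescopes to $\sum_ka_k^\top F_ky_k$, and hence

$$t\,\Psi(t)=\sum_{k=0}^{d+1}g_k(t^{-2}). \tag{7}$$

**Lemma.** *For every $\tau>0$,*

$$\sum_{k=0}^{d+1}|g_k(\tau^2)|\le\frac1\tau. \tag{8}$$

*In particular, $|\Psi(t)|\le1$ for all real $t$.*

*Proof.* For a matrix $M$, put

$$Q_M(x,y)=\max_p\min_q\left\{2x^\top p+2y^\top q-\tau\|p\|^2-2p^\top Mq+\tau\|q\|^2\right\}.$$

The expression is strictly concave in $p$ and strictly convex in $q$. Its saddle value is the quadratic form with matrix

$$\begin{pmatrix}\tau I&M\\M^\top&-\tau I\end{pmatrix}^{-1}.$$

Thus

$$Q_{A_k}(x,y)=\alpha_k(x)+2x^\top F_k(\tau^2)y-\beta_k(y),$$

where

$$\alpha_k(x)=\tau x^\top(\tau^2I+A_kA_k^\top)^{-1}x,\qquad \beta_k(y)=\tau y^\top(\tau^2I+A_k^\top A_k)^{-1}y.$$

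Restricting $q$ to the range of $K_k$ cannot decrease the saddle value, and restricting $p$ to the range of $J_k$ cannot increase it. Together with (3), this gives

$$Q_{A_{k-1}}(x,K_ky)\le Q_{A_{k-1}K_k}(x,y)=Q_{J_k^\top A_k}(x,y)\le Q_{A_k}(J_kx,y).$$

Apply this with $x=x_{k-1}$ and $y=\pm y_k$. Since $P_k$ commutes with $A_kA_k^\top$, we have $\alpha_k(x_k+a_k)=\alpha_k(x_k)+\alpha_k(a_k)$. Therefore, for $1\le k\le d$,

$$2|g_k(\tau^2)|\le\alpha_k(x_k)-\alpha_{k-1}(x_{k-1})+\beta_{k-1}(y_{k-1})-\beta_k(y_k)+\alpha_k(a_k).$$

The choices $p=0$ and $q=0$ show that $-\|y\|^2/\tau\le Q_M(x,y)\le\|x\|^2/\tau$. At the two ends of the train this yields

$$2|g_0(\tau^2)|\le\frac1\tau+\alpha_0(x_0)-\beta_0(y_0),\qquad 2|g_{d+1}(\tau^2)|\le\frac{\|x_d\|^2}\tau-\alpha_d(x_d)+\beta_d(y_d).$$

Add all these inequalities. By $\alpha_k(a_k)\le\|a_k\|^2/\tau$ and (4), the right-hand sides sum to at most $2/\tau$. This proves (8), and the bound on $\Psi$ follows from (7). ∎

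## 4. Accuracy of the recompression

**Theorem 1.** *For the tensor (2) and every $T>0$,*

$$\|A-B\|_2\le T+\Big(\sum_{k:\,\sigma_k>0}\sigma_k^2\operatorname{sech}^2(T/\sigma_k)\Big)^{1/2}. \tag{9}$$

*In particular, (1) holds. If $\sigma_1^*\ge\dots\ge\sigma_{d-1}^*$ are the numbers $\sigma_k$ in decreasing order, then also*

$$\|A-B\|_2\le3\max_j\sigma_j^*\ln(j+1).$$

*Proof.* If $\sigma=0$, then $E=0$, so assume $\sigma>0$. The argument follows the interpolation proof of Bernstein's inequality, which goes back to M. Riesz (see [11]). Let $\omega_j=(j+\frac12)\pi$. The classical expansion

$$\operatorname{sech}z=\sum_{j\ge0}(-1)^j\frac{2\omega_j}{z^2+\omega_j^2},$$

taken at $z=0$ and at $z=T/s$, gives

$$s=s\operatorname{sech}(T/s)+T\sum_{j\ge0}(-1)^j\frac2{\omega_j^2}\,\psi(s\omega_j/T).$$

Substitute this identity into the expression (6) for $E$. Since $\sum_{j\ge0}2/\omega_j^2=1$ and $|\Psi|\le1$, the series contributes at most $T$ to $|E|$. The function $s\operatorname{sech}(T/s)$ is increasing, so the remaining term contributes at most $\sum_k\|a_k\|\sigma_k\operatorname{sech}(T/\sigma_k)$. The Cauchy–Schwarz inequality and (4) give (9).

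Now use $\operatorname{sech}z\le2e^{-z}$. The choice $T=\sigma\ln(2\sqrt d)$ gives (1). The choice $T=\max_j\sigma_j^*\ln(j+1)$ gives the last estimate, because $\sum_{m\ge2}(m\ln m)^{-2}<1$. ∎

The coefficient $\frac12$ in (1) can be improved, and its best value can be found.

**Theorem 2.** *Let $C_d$ be the smallest constant such that the tensor (2) satisfies $\|A-B\|_2\le C_d\sigma$ for all $d$-dimensional tensors and all ranks. Then*

$$C_d=\frac1\pi\ln d+O(1).$$

*Proof of the upper bound.* Scale so that $\sigma=1$. For $s=1/\cosh\theta\in(0,1]$, put

$$f_s(w)=\psi(s\sinh w)=\frac{\cosh\theta\,\sinh w}{\cosh(w+\theta)\cosh(w-\theta)},$$

$$\mu(w)=\frac{2\cosh w}{1+\cosh w}=1+\tanh^2\frac w2.$$

Their product is

$$\mu(w)f_s(w)=\frac{\cosh\theta}{1+\cosh w}\big(\tanh(w+\theta)+\tanh(w-\theta)\big).$$

Its only poles in the strip $|\operatorname{Im}w|\le3\pi/4$ are $\pm\theta\pm i\pi/2$. They are simple, with residues of modulus one. For $\theta=0$ they merge in pairs and the residues add.

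On the boundary lines $w=\xi\pm3\pi i/4$ we have $|\cosh(w\pm\theta)|^2\ge\frac12\cosh^2(\xi\pm\theta)$. Hence on these lines

$$|f_s(w)|\le\frac{2\cosh\theta\cosh\xi}{\cosh^2\theta+\sinh^2\xi}\le2,\qquad |\mu(w)|\le\frac{2\cosh\xi}{\cosh\xi-1/\sqrt2}<7.$$

For $T\ge1$, integrate $\mu(w)f_s(w)/(w^2\cos Tw)$ around the part of the strip with $|\operatorname{Re}w|\le\pi N/T$, and let the integer $N$ tend to infinity. The integrals over the vertical sides tend to zero. The residue at the origin is $s$, and the other real poles are $w_j=\omega_j/T$, $j\in\mathbb Z$. Using $|\cos Tw|\ge\sinh(T|\operatorname{Im}w|)$ at the nonreal poles and on the boundary lines, we obtain

$$s=\sum_{j\in\mathbb Z}(-1)^j\frac{\mu(w_j)}{Tw_j^2}\,\psi(s\sinh w_j)+O(e^{-\pi T/2}),$$

with an absolute constant in the remainder. By (6) and the Lemma,

$$|E|\le\sum_{j\in\mathbb Z}\frac{1+\tanh^2(w_j/2)}{Tw_j^2}+O(\sqrt d\,e^{-\pi T/2}).$$

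Here $\sum_j1/(Tw_j^2)=T$. The terms with $\tanh^2$ sum to at most $T^{-1}\sum_j\min(1,w_j^{-2})=O(1)$, since the nodes have spacing $\pi/T$. It remains to take $T=1+\frac1\pi\ln d$.

*Proof of the lower bound.* The example adapts the Hilbert matrix construction for triangular truncation, where the same constant $1/\pi$ occurs [12]. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. Put $\gamma_k=(d-k+1)^{-1/2}$, $\delta_k=k^{-1/2}$, and

$$v_k=\sqrt{1-\gamma_k^2}\,e_0+\gamma_ke_1,\qquad v_k'=\gamma_ke_0-\sqrt{1-\gamma_k^2}\,e_1,$$

$$z_k=\sqrt{1-\delta_k^2}\,e_0+\delta_ke_2,\qquad z_k'=\delta_ke_0-\sqrt{1-\delta_k^2}\,e_2.$$

Note that $v_d=e_1$ and $z_1=e_2$. Writing tensor products by juxtaposition, take $r_k=2$ and

$$A=\Lambda(v_1\cdots v_d+z_1\cdots z_d)+\sum_{i<j}\frac{v_1\cdots v_{i-1}\,v_i'\,e_0\cdots e_0\,z_j'\,z_{j+1}\cdots z_d}{j-i}.$$

In $A_k$, the terms with $i\le k<j$ form a matrix $N_k=\sum_{i\le k<j}l_im_j^\top/(j-i)$, where $l_i$ and $m_j$ are the products of the first $k$ and the last $d-k$ factors. The vectors $l_i$, together with $v_1\cdots v_k$ and $z_1\cdots z_k$, are orthonormal. So are the vectors $m_j$, together with $v_{k+1}\cdots v_d$ and $z_{k+1}\cdots z_d$.

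The Hilbert matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$, so $\|N_k\|_2\le\pi$. Every other term of $A_k$ has left factor $v_1\cdots v_k$ or right factor $z_{k+1}\cdots z_d$. Thus $\operatorname{rank}(A_k-N_k)\le2$ and $\sigma\le\pi$.

Let $\Lambda\to\infty$. The leading left and right singular projectors $P_k,P_k'$ of $A_k$ differ by $O(1/\Lambda)$ from those of the rank-two unfolding of $v_1\cdots v_d+z_1\cdots z_d$. Therefore

$$(I-P_k)A_k=(I-P_k)A_k(I-P_k')\to N_k.$$

Take all $u_k=e_0$. By induction, $x_k\to\sqrt{1-k/d}\;v_1\cdots v_k$ and $a_k\to d^{-1/2}l_k$ for $k<d$. Also $m_j^\top y_k=d^{-1/2}$. Formula (5) gives

$$E\to\frac1d\sum_{k<j}\frac1{j-k}=\sum_{m=2}^d\frac1m\ge\ln d-1.$$

Hence $C_d\ge(\ln d-1)/\pi$. ∎

In this example $E$ is a single entry of $A-B$, so the coefficient $1/\pi$ is sharp for the entrywise error as well.

For inputs of bounded rank the dimension disappears from the estimate. The constant below has not been optimized.

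**Theorem 3.** *If all compression ranks of $A$ are at most $R$, then the tensor (2) satisfies $\|A-B\|_2\le224R\sigma$.*

This includes tensors of canonical or effective (border) rank at most $R$, since either rank bounds the compression ranks [1].

*Proof.* Let $\sigma=1$ and $m=2R$. Each $g_k$ is a sum of at most $m$ simple fractions with negative poles. It can be written as $N(\lambda)/D(\lambda)$, where $\deg N<m$ and $D(\lambda)=\prod_{j=1}^m(\lambda+b_j)$ with $b_j\ge0$.

Interpolate $N$ at the nodes $\lambda_i=1+i/m$, $1\le i\le m$, which do not depend on $k$. On the circle $|\lambda|=4$, the Lagrange polynomials satisfy

$$\sum_i|\ell_i(\lambda)|\le\sum_i\frac{(6m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(12m)^{m-1}}{(m-1)!}\le(12e)^m.$$

For $\lambda=4e^{i\phi}$ with $|\phi|<\pi$, and for $b\ge0$,

$$|\lambda+b|\ge(4+b)\cos(\phi/2)=\tfrac12(4+b)\,|1+4/\lambda|.$$

It follows that

$$|1+4/\lambda|^m\,|g_k(\lambda)|\le2^m\sum_i|\ell_i(\lambda)|\,|g_k(\lambda_i)|.$$

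Sum over $k$ and apply (8) at each node. By (7) and continuity,

$$|(1+4t^2)^m\Psi(t)|\le2(24e)^m\qquad\text{for }|t|=\tfrac12.$$

The function $\Psi$ is analytic for $|t|<1$. By the maximum principle, $|\Psi(t)|\le2(32e)^m\le2^{13R+1}$ for $|t|\le\frac14$. Its Taylor polynomial $p$ of degree $13R+1$ thus approximates it within $1$ for $|t|\le\frac18$. By the Lemma, $|p|\le2$ on $[-\frac18,\frac18]$.

Bernstein's inequality $|p'(0)|\le\rho^{-1}\deg p\,\max_{[-\rho,\rho]}|p|$ now gives

$$|E|=|p'(0)|\le16(13R+1)\le224R.\qquad∎$$

Up to a constant, Theorems 1 and 3 cannot be improved by any other choice of the approximant.

**Theorem 4.** *Let $R\ge4$ and $L=\min(R-3,\lfloor\log_2d\rfloor)$. There is a $2\times\dots\times2$ tensor $A$ with compression ranks at most $R$ such that, for $r_1=\dots=r_{d-1}=1$, every tensor $X$ with compression ranks at most one satisfies*

$$\|A-X\|_2\ge\frac{L\sigma}{300}>0.$$

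*Proof.* Let $D=2^L$ and $h(\nu)=\sum_{m=0}^L2^{-m}e^{-\nu/2^m}$. The number $\nu h(\nu)$ is the sum of $ze^{-z}$ over $z=\nu/2^m$. The terms with $z\le1$ sum to at most $2$. So do those with $z>1$, because $ze^{-z}\le1/z$. If $1\le\nu\le D$, one value of $z$ lies in $(\frac12,1]$. Thus

$$\frac1{4\nu}\le h(\nu)\le\frac4\nu,\qquad 1\le\nu\le D.$$

Let $e_{(ij)}$ be the tensor product with $e_1$ in positions $i,j$ and $e_0$ elsewhere. Take

$$A=\Lambda e_0^{\otimes d}+\sum_{1\le i<j\le D}h(j-i)\,e_{(ij)},\qquad A_k=\begin{pmatrix}\Lambda&b^\top\\c&N_k\end{pmatrix}.$$

Here $b,c$ do not depend on $\Lambda$, and $N_k$ is the matrix $(h(j-i))_{i\le k<j\le D}$ padded with zeros. It has rank at most $L+1$. By entrywise comparison with the Hilbert matrix, its norm is at most $4\pi$. So $\operatorname{rank}A_k\le R$, and $\sigma_k\le\|N_k-cb^\top/\Lambda\|_2\le13$ for large $\Lambda$.

Suppose that for arbitrarily large $\Lambda$ some $X$ of rank at most one satisfies $\|A-X\|_2<L/22$. Then $X(0,\dots,0)=\Lambda+O(1)$, and the entries of $X$ with exactly one nonzero index are $O(1)$. Since $X$ has rank one, all its remaining entries are $O(1/\Lambda)$.

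Let $W_\pm$ be the contractions of $A-X$ with $e_0\pm D^{-1/2}e_1$ in the first $D$ modes and $e_0$ in the others. Let $W_0$ be its entry at $(0,\dots,0)$. Then

$$W_++W_--2W_0=\frac2D\sum_{i<j\le D}h(j-i)+o(1)\ge\frac12\sum_{m=2}^D\frac1m+o(1)\ge\frac L4+o(1).$$

The product of the norms of the vectors defining $W_\pm$ is at most $\sqrt e$. The left-hand side is therefore at most $(2\sqrt e+2)L/22<0.241L$, a contradiction. Hence for large $\Lambda$ the distance is at least $L/22\ge L\sigma/300$. In particular $A$ does not have rank one, so $\sigma>0$. ∎

## 5. Comparison of two recompression procedures

The sequential procedure starts from $A^{(0)}=A$. It obtains $A^{(k)}$ by truncating the SVD of the $k$-th unfolding of $A^{(k-1)}$ to rank $r_k$, and returns $\widetilde B=A^{(d-1)}$.

**Theorem 5.** *The sequential procedure always satisfies $\|A-\widetilde B\|_2\le\sqrt{d-1}\,\sigma$. For every $d$ there is a tensor with compression ranks $3$ such that, for $r_k=2$,*

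$$\|A-\widetilde B\|_2\ge\tfrac14\sqrt{d-1}\,\sigma>0.$$

*Proof.* The upper bound follows from the orthogonality argument of [2]. The $k$-th unfolding of $A^{(k-1)}-A^{(k)}$ has norm at most $\sigma_k$, because the preceding projections do not increase the singular values of $A_k$. The column spaces of these unfoldings, each tensored with the remaining modes, are mutually orthogonal. The Cauchy–Schwarz inequality gives the bound.

For the example, let $e_{(i)}$ have $e_1$ in position $i$ and $e_0$ elsewhere, and take

$$A=e_{(1)}+\dots+e_{(d-1)}+2e_{(d)}+2e_2^{\otimes d}.$$

The nonzero singular values of $A_k$ are $\sqrt k$, $\sqrt{d-k+3}$ and $2$, so $0<\sigma\le2$. If $e_{(1)},\dots,e_{(k-1)}$ have been removed, these values become $1$, $\sqrt{d-k+3}$ and $2$, and step $k$ removes $e_{(k)}$. By induction, $A-\widetilde B=\sum_{i<d}e_{(i)}$.

Take $u_d=e_0$, and for $k<d$ take $u_k$ proportional to $e_0+(d-1)^{-1/2}e_1$. The contraction of the error is then at least $\sqrt{(d-1)/e}$. ∎

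In this example the small terms add up to a large singular component. The sequential procedure never sees this component, because it removes the terms one at a time. The simultaneous procedure selects its subspaces from the original tensor, and the Lemma limits any such accumulation.

| | Sequential | Simultaneous | Best approximation |
|---|---|---|---|
| Cost for TT input of ranks $\le R$ | $O(dnR^3)$ | $O(dnR^3)$ | — |
| Error, arbitrary input | $\Theta(\sqrt d)$ | $\frac1\pi\ln d+O(1)$ | $\Theta(\ln d)$ |
| Error, input ranks $\le R$, $R\ge4$ | $\Theta(\sqrt d)$ | $\Theta(\min(R,\ln d))$ | $\Theta(\min(R,\ln d))$ |

Table 1: Cost and worst-case spectral-norm error in units of $\sigma$. The worst case is over tensors and target ranks.
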